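# S-Shapley Value Is #P-Hard in Almost Every Weighted Voting Game

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brokers in model markets train on disjoint shards so that data can be unlearned cheaply. Xia et al. proposed *S-Shapley value* for paying data owners in this setting, and their main complexity theorem states that it is #P-complete in weighted voting games. That theorem concerns specially designed weights. In this paper, we fix the game and take the sharded structure as the only input. We prove that S-Shapley value is #P-hard whenever the quota is not extreme and no subexponential rescaling brings the weights close to integers in $\ell_1$-distance. As a result, all but an $n^{-(1-\delta-o(1))n}$ fraction of the weight vectors are hard, for any $\delta>0$. Moreover, any weight vector in $[0,1]^n$ becomes hard under random noise of size $n^{-1+\delta}$. Both exponents are optimal up to $\delta$. For independent and identically distributed weights, we obtain a dichotomy over all distributions on $(0,1]$. These reductions use polynomial advice. For uniform weights, and for the explicit majority game with weights $1,1/2,\dots,1/n$, we remove the advice.

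## 1 INTRODUCTION

A model market has to divide its revenue fairly, and it has to let data owners withdraw. The second duty is commonly met by training on shards. Xia et al. [20] adapted Shapley value to this practice by averaging marginal contributions over the permutations that keep each shard together. Their Theorem 4.5 states that the resulting S-Shapley value is #P-complete for an arbitrary sharded structure in weighted voting games.

**Gaps and Challenges.** A broker chooses the shards, but not the weights. It therefore needs to know whether valuation is hard in the game that it actually faces.

- *Hardness of a given game.* Existing reductions write a hard instance into the weights, so they leave open that almost all games are easy. Some games are indeed easy, such as those with small integer weights. The challenge is: *Which games are hard?*
- *Finding hard structures.* With fixed weights, an instance has to be written into the total weights of the shards, to exponential precision. This is itself a subset sum problem. The challenge is: *How can a polynomial-time reduction find the shards?*

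**Contributions.** Let $\|x\|$ be the distance from $x$ to the nearest integer. Consider weights in $[0,1]$ and a quota that is a fixed fraction of their total.

- We prove that a fixed game is #P-hard if $\sum_i\|\xi w_i\|\ge n^\delta$ for all $\xi\in[1/2,2^{n^\delta}]$ (Theorem 4.9). The reduction uses polynomial advice and two queries. In such a game, exact updates after unlearning are #P-hard as well (Corollary 4.10).
- Under a stronger bound, we show that the valuation oracle can build the advice (Theorem 5.1). This gives #P-completeness in the majority game with Zipf weights $1/i$, under zero-error randomized reductions (Theorem 6.3).
- We show that random and slightly perturbed games are hard, with optimal exponents for the exceptional probability and the noise (Theorem 6.1).
- We classify all weight distributions on $(0,1]$. Independent weights with a random quota give a #P-hard problem if $\mathbb E\|\xi w\|\ge(\log\xi)^{-O(1)}$. Otherwise they do not, unless #SAT has subexponential circuits at infinitely many lengths (Theorem 6.2).

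**Organization.** Sections 2 and 3 cover related work and preliminaries. Section 4 proves the hardness criterion, and Section 5 removes the advice. Section 6 treats random and explicit games. Section 7 concludes.

## 2 RELATED WORK

In this section, we review the complexity of power indices and the results on subset sums that inform our proofs.

**Complexity of power indices.** S-Shapley value coincides with the value of Owen [15]. Deng and Papadimitriou [3] proved that Shapley value is #P-complete in weighted voting games, and Faliszewski and Hemaspaandra [5] strengthened this to many-one completeness. Later work determines the complexity of merging players [17] and adding players [10]. These reductions, like that of [20], choose the weights. We know of no earlier #P-hardness result for random weights, or for a natural game fixed in advance. On the positive side, small integer weights admit exact algorithms [1, 11], and threshold probabilities can be approximated in almost linear time [2].

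**Subset sums.** Lueker [13] showed that subset sums of uniform random numbers approximate every central target exponentially well. Pensia et al. [16] used this to obtain prescribed networks by pruning random ones, and our use of shards is in the same spirit. Conditions that exclude approximate common divisors appear in dense subset sum algorithms [6]. Our criterion is an $\ell_1$ version of the Euclidean essential least common denominator of Rudelson and Vershynin [18]. Lemma 4.7 is a standard Fourier argument from that line of work. The passage from $\ell_1$ to $\ell_2$ is made by Lemma 4.8, which is what gives the optimal exponents.

Section 5 combines sampling from counts [9], rounding with rejection [4], and the idea of building advice one size at a time [8]. The noise model follows smoothed analysis [19].

## 3 PRELIMINARIES

In this section, we define the valuation problem and collect the tools that we use. Table 1 lists the main notation. Logarithms are to base 2.

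**Table 1: Notation.**

| Notation | Meaning |
|---|---|
| $z_1,\dots,z_n$ | data owners |
| $w(S)$, $W$, $q$ | weight of $S$, total weight, quota |
| $\mathcal L$ | sharded structure |
| $\delta\in(0,1)$, $\theta\in(0,1/2]$ | constants, relative to which $n$ is large |
| $h$, $b$ | $h=n^\delta$ and $b=\lfloor h^{1/20}\rfloor$ |

### 3.1 S-Shapley Value in a Fixed Game

A weighted voting game has weights $w_i\ge0$ and a quota $q>0$. Its utility $\mathcal U(S)$ is 1 if $w(S)>q$ and 0 otherwise. A sharded structure $\mathcal L$ is a partition of the owners. Let $\mathfrak S_n(\mathcal L)$ be the set of permutations in which every shard is contiguous. Then $\mathcal{SSV}_i$ is the average marginal contribution of $z_i$ over $\mathfrak S_n(\mathcal L)$.

Marginal contributions telescope within a shard $d$. Hence

$$\sum_{z_i\in d}\mathcal{SSV}_i=\Pr[w(S)\le q]-\Pr[w(S)\le q-w(d)],\tag{1}$$

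where $S$ is the union of the shards that precede $d$ in a uniformly random order.

Fix a sequence $G=(G_n)$ with one game for each number of owners. The problem $\mathrm{SSV}(G)$ takes a structure on $n$ owners and returns $(\mathcal{SSV}_1,\dots,\mathcal{SSV}_n)$ in $G_n$. It is *#P-hard with advice* if every #P function can be computed in polynomial time with an oracle for it and polynomial advice. A polynomial-time algorithm for such a problem would collapse the polynomial hierarchy.

### 3.2 Tools

For non-negative integers $a_1,\dots,a_{k'}$, let $N_{s,t}$ be the number of $s$-element index sets $J$ with $\sum_{j\in J}a_j=t$. Computing $N_{s,t}$ is #P-hard under parsimonious reductions. Indeed, this holds for counting exact covers by 3-sets [7], and all solutions of the usual subset sum encoding have the same size [5].

We use the following Chernoff bound. A sum of independent $[0,1]$-valued variables with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

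Let $\Gamma(\Xi)$ be the set of multiples of $1/n$ in $[1/2,\Xi]$, so $|\Gamma(\Xi)|\le n\Xi$. If $y_j\ge0$ and $\sum_j y_j\le n$, then $\sum_j\|\xi y_j\|$ and $\sum_j\|\xi y_j\|^2$ are $n$-Lipschitz in $\xi$. A lower bound on $\Gamma(\Xi)$ therefore extends to $[1/2,\Xi]$ at a loss of 1. A union bound gives the following.

**Fact 3.1.** *Suppose that one of these two sums has independent terms, and mean at least $32b$ for each $\xi\in\Gamma(8^b)$. Then it is at least $16b$ on all of $\Gamma(8^b)$, except with probability at most $n8^be^{-4b}\le3^{-b}$.*

## 4 HARDNESS IN A FIXED GAME

In this section, we state the criterion (Section 4.1). We then show how sets of owners called ladders encode counting problems (Section 4.2), and that the criterion supplies ladders (Section 4.3).

### 4.1 Incommensurable Games

**Definition 4.1.** A game is *$(\delta,\theta)$-incommensurable* if, after scaling the weights and the quota by a common factor, there are disjoint sets $R$ and $A$ of owners such that:

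- **C1.** $w_i\le1$ on $R$, and $w_i\le2^n$ elsewhere.
- **C2.** $\sum_{z_i\in R}\|\xi w_i\|\ge h$ for all $\xi\in[1/2,2^h]$.
- **C3.** $\theta w(R)\le q-w(A)\le(1-\theta)w(R)$.

In the basic case, $R$ contains everyone and $A=\emptyset$. Taking $\xi=1/2$ in C2 gives $|R|\ge w(R)\ge2h$. The next proposition shows why a condition like C2 is needed.

**Proposition 4.2.** *Suppose that all $w_i\le1$ and that $\sum_{i=1}^n\|\xi w_i\|<\|\xi q\|$ for some $\xi>0$. Then the game has an integer representation from which S-Shapley value is computable in time $\mathrm{poly}(n,\xi)$ for every structure.*

*Proof.* Let $v_i$ be the integer nearest to $\xi w_i$. Every $S$ satisfies $|\xi w(S)-v(S)|<|v(S)-\xi q|$. Hence $w(S)>q$ exactly when $v(S)>\lfloor\xi q\rfloor$. Dynamic programming counts the sets of other shards, and the subsets of an owner's own shard, by size and $v$-weight. These counts determine her value [1]. □

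### 4.2 Counting with Ladders

**Definition 4.3.** A *switch of scale $g$* is a pair $(P,Q)$ of disjoint subsets of $R$ with $w(P)-w(Q)\in[2^{-g-1},2^{-g}]$. A *ladder of depth $\ell$* has eight switches of each scale $2,\dots,\ell$, with all their sets pairwise disjoint.

**Lemma 4.4.** *Let a game with rational weights and quota satisfy C1 and C3. Suppose that we are given $k+1$ disjoint ladders of depth $\ell$ inside a set $R_0\subseteq R$ of weight $\omega$, where*

$$2(k+1)(\omega+2)\le\theta w(R).\tag{2}$$

*If $1\le k'\le k$ and $\max\{1,\sum_{j\le k'}a_j\}\le2^\ell/(72(k+1))$, then $N_{s,t}$ is computable in polynomial time from the S-Shapley values of two structures.*

*Proof.* We may assume that $0\le s\le k'$ and $0\le t\le\sum_j a_j$. Put $\rho=(k+1)2^{-\ell}$ and $D=W-2q$. Choose a shift $\epsilon$ and a unit $\lambda$ as follows.

- If $|D|\le4\rho$, let $\epsilon=6\rho$ and $\lambda=12\rho$.
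- If $4\rho<|D|\le6\rho$, let $\epsilon=2\rho$ and $\lambda=12\rho$.
- Otherwise, let $\epsilon=2\rho$ and $\lambda=|D|/(u+1/2)$, where $u=\lfloor|D|/(12\rho)-1/2\rfloor$.

In all cases $12\rho\le\lambda\le36\rho$, so $\lambda\max\{1,\sum_ja_j\}\le1/2$. In the last two cases, $D$ is at distance more than $4\rho$ from $\lambda\mathbb Z$.

Let $U=\lceil(\omega+1)/\lambda\rceil$, which exceeds $\sum_ja_j$. Define the targets

$$T_j=\lambda(U+a_j)\quad(1\le j\le k'),\qquad T_0^\pm=q-w(A)-\lambda(sU+t)\pm\epsilon .$$

We have $T_j\in[\omega+1,\omega+2]$ and $\lambda(sU+t)\le k(\omega+2)$. By C3 and (2), $\omega+1\le T_0^\pm\le(1-\theta)w(R)+1$. For either sign, the targets sum to less than $w(R)-\omega$.

First, we realize each target with its own ladder. Start from the union of the ladder's sets $Q$, which weighs at most $\omega$. Add unused owners of $R\setminus R_0$ while the deficit exceeds 1. No target is overshot, so these owners are never exhausted.

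Then process the switches in the order $g=2,\dots,\ell$, replacing $Q$ by $P$ whenever this does not overshoot. We claim that the deficit before scale $g$ is at most $4\cdot2^{-g}$. This holds for $g=2$. If a switch of scale $g$ is skipped, the deficit is then below $2^{-g}$. If none is skipped, the eight switches add at least $4\cdot2^{-g}$ and the deficit becomes zero. This proves the claim and shows that the final deficit lies in $[0,2^{-\ell}]$.

Build shards $d_1,\dots,d_{k'}$ for $T_1,\dots,T_{k'}$ once. For each sign, let $d_0$ consist of $A$ and the set built for $T_0^\pm$. Let $d_*$ contain all remaining owners. This defines two structures $\mathcal L^\pm$.

Second, we compare the total values $V^\pm$ of $d_*$. The union of the shards after $d_*$ has the same distribution as the union $S$ of those before it. Equation (1) thus becomes

$$V^\pm=\Pr[w(S)\le q]+\Pr[w(S)<q+D]-1.\tag{3}$$

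A union that omits $d_0$ contributes equally to $V^+$ and $V^-$. If $S$ consists of $d_0$ and the shards indexed by $J$, then

$$w(S)-q\in\lambda v\pm\epsilon+[-\rho,0],\qquad v=(|J|-s)U+\sum_{j\in J}a_j-t .$$

Since $U>\sum_j a_j$, the integer $v$ vanishes exactly when $J$ is counted by $N_{s,t}$.

If $v\ne0$, neither event in (3) depends on the sign. If $v=0$, the first event holds in $\mathcal L^-$ and fails in $\mathcal L^+$. The second event does the same when $|D|\le4\rho$, and otherwise does not depend on the sign. All these comparisons have margin at least $\rho$. Therefore

$$V^--V^+=\kappa\,\frac{(s+1)!\,(k'-s)!}{(k'+2)!}\,N_{s,t},$$

where $\kappa=2$ if $|D|\le4\rho$ and $\kappa=1$ otherwise. □

**Example 4.5.** Take $8(k+1)$ owners of weight $2^{-g}$ for each $g=2,\dots,\ell$. Add enough owners of weight 1 to satisfy (2), and let $q=W/2$. The ladders are explicit, so the reduction is deterministic and needs no advice. This recovers the hardness statement of [20, Theorem 4.5].

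### 4.3 Existence of Ladders

**Definition 4.6.** A *pool* is a list of disjoint subsets of $R$, with weights $y_1,\dots,y_r$. It is *smooth* if $\sum_j\|\xi y_j\|^2\ge b$ for all $\xi\in[1/2,8^b]$. Its *random sum* is $X=\sum_jc_jy_j$, where the $c_j$ are independent and equal $-1,0,1$ with probabilities $1/4,1/2,1/4$.

**Lemma 4.7.** *For a smooth pool, there is $I\ge1/(6n+6)$ such that every interval $K\subseteq[-1/4,1/4]$ of length at least $2^{-b}$ satisfies*

$$I|K|/8\le\Pr[X\in K]\le2I|K|.$$

*In particular, the pool contains a switch of any prescribed scale $2\le g\le b-1$.*

*Proof.* Let $\eta=2^{-b}$. Let $Z$ be independent of $X$ and be the sum of two independent uniform variables on $[-\eta/8,\eta/8]$. The Fourier transform of the density $f$ of $X+Z$ is

$$\psi(\xi)=\left(\frac{\sin(\pi\xi\eta/4)}{\pi\xi\eta/4}\right)^2\prod_j\cos^2(\pi\xi y_j)\ge0 .$$

We have $\cos^2(\pi x)\le e^{-\pi^2\|x\|^2}$, and the first factor is at most $\min\{1,2/(\xi\eta)^2\}$. Hence

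$$\int_{|\xi|\ge1/2}\psi\le2\cdot8^be^{-\pi^2b}+\frac4{\eta^28^b}\le5\eta .$$

Put $I=\int_{-1/2}^{1/2}\psi$. Since $|X+Z|\le n+1$, we have $\psi(\xi)\ge1/2$ for $|\xi|\le1/(6n+6)$. Thus $I\ge1/(6n+6)\ge20\eta$.

For $|x|\le1/3$ and $|\xi|\le1/2$, we have $\cos(2\pi\xi x)\ge1/2$. Fourier inversion gives $I/4\le f(x)\le5I/4$ on $[-1/3,1/3]$. Since $|Z|\le\eta/4$, the stated bounds follow by shrinking or enlarging $K$ by $\eta/4$ at each end.

Finally, take an outcome with $X\in[2^{-g-1},2^{-g}]$. Let $P$ and $Q$ be the unions of the subsets with $c_j=1$ and $c_j=-1$, respectively. □

Smoothness is an $\ell_2$ condition, and under C2 the sum of squares can be as small as $h^2/n$. We therefore merge owners so that their small residues add up. One random merging has to work for exponentially many $\xi$.

**Lemma 4.8.** *Let $F\subseteq R$ satisfy $\sum_{z_i\in F}\|\xi w_i\|\ge1/2$ for all $\xi\in\Gamma(8^b)$. Then there is a random subset $H\subseteq F$ such that $\mathbb E\|\xi w(H)\|\ge1/(200b^2)$ for all $\xi\in\Gamma(8^b)$.*

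*Proof.* Fix $\xi$ and reduce each $\xi w_i$ modulo 1 into $[-1/2,1/2]$. The residues of one sign have total absolute value at least $1/4$. Collect them until this total first reaches $1/4$, at which point it is at most $3/4$. This gives a set $H_\xi$ with $\|\xi w(H_\xi)\|\ge1/4$.

Let $\nu$ be any distribution on $\Gamma(8^b)$, and draw $\xi_1,\dots,\xi_{5b}$ independently from it. Their $32^b$ subset sums lie in $[0,5b\,8^b]$. Hence two different index sets have sums within $1/(8n)$ of each other. Let $j$ belong to exactly one of them. Since $w(H_{\xi_j})\le n$, the triangle inequality gives

$$\frac14\le\|\xi_jw(H_{\xi_j})\|\le\frac18+\sum_{j'\ne j}\|\xi_{j'}w(H_{\xi_j})\| .$$

So the sum of $\|\xi_{j'}w(H_{\xi_j})\|$ over all ordered pairs $j\ne j'$ is always at least $1/8$. There are fewer than $25b^2$ pairs, whence $\mathbb E\|\xi_2w(H_{\xi_1})\|\ge1/(200b^2)$. By independence, some fixed set attains this bound against $\nu$. Since $\nu$ was arbitrary, the minimax theorem proves the lemma. □

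**Theorem 4.9.** *If $G_n$ is $(\delta,\theta)$-incommensurable for all large $n$, then $\mathrm{SSV}(G)$ is #P-hard with advice. Two queries suffice.*

*Proof.* First suppose that the scaled weights and quota are multiples of $2^{-2n}$. Set

$$k=b,\qquad M=8b(k+1),\qquad r=32\cdot200^2b^5,\qquad p=32b/h .$$

Create $Mr$ disjoint parts. Each owner of $R$ independently joins at most one part, and joins any given part with probability $p$. This is possible because $Mrp=O(b^8/h)=o(1/k)$.

Let $R_0$ be the union of the parts. By Markov's inequality, $w(R_0)\le2Mrp\,w(R)$ with probability at least $1/2$. Together with $w(R)\ge2h$, this implies (2). By C2 and Fact 3.1, all parts satisfy the hypothesis of Lemma 4.8 with probability $1-o(1)$. Fix an outcome with both properties.

Draw a subset from each part independently, as in Lemma 4.8. Arrange these subsets into $M$ pools of size $r$. For each pool and each $\xi\in\Gamma(8^b)$, Jensen's inequality gives

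$$\mathbb E\sum_j\|\xi y_j\|^2\ge r/(200b^2)^2=32b .$$

By Fact 3.1, all pools are smooth with positive probability. Taking one switch from each pool by Lemma 4.7 gives $k+1$ disjoint ladders of depth $b-1$.

The advice consists of the game, $R$, $A$, $R_0$ and the ladders. Lemma 4.4 now computes $N_{s,t}$ for every instance of length at most $b/2$. Since $b=n^{\Omega(1)}$, the reduction is polynomial.

For real weights, round the weights and the quota down to $2n$ binary places. The sum in C2 changes by at most 1, so the rounded game is $(\delta/2,\theta/2)$-incommensurable. Construct $\mathcal L^\pm$ for the rounded game. Rounding moves each comparison in (3) by at most $(n+1)2^{-2n}<\rho$, and unions that omit $d_0$ still cancel. Hence $V^--V^+$ is the same in the original game. □

When owners exit, they are removed from their shards, empty shards are dropped, and the quota is kept.

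**Corollary 4.10.** *Under the hypothesis of Theorem 4.9, there is a fixed structure for each $G_n$ such that computing S-Shapley value after an exit is #P-hard with advice. The set of exiting owners is the only input.*

*Proof.* We use the ladders above and distribute $R\setminus R_0$ in advance. Each of $d_1,\dots,d_k$ receives one ladder and a share of weight in $[\omega+2,\omega+3]$. Shard $d_*$ receives a share of weight in $[1,2]$. Shard $d_0$ receives $A$, one ladder and the remaining share, which weighs at least $(1-\theta)w(R)+1$ by (2). All other owners go to $d_*$.

Follow the proof of Lemma 4.4 with $D=-w(d_*)$. Realize each target inside its own shard, and let the unused owners of $d_0,\dots,d_k$ exit. Since $|D|\ge1>4\rho$, the second term of (1) does not depend on the sign. The final identity therefore holds with $\kappa=1$. Real weights are handled by the same rounding. □

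## 5 REMOVING THE ADVICE

In this section, we construct the ladders efficiently. The differencing method [12] reaches only $O(\log^2n)$ bits of precision, whereas we need $n^{\Omega(1)}$. However, ladders of depth $\ell$ already let the oracle count subset sums with nearly $\ell$ bits. Algorithm 1 uses these counts to find switches of scale $\ell+1$.

> **Algorithm 1: Ladder Construction.**
> **input:** the game, $R$, $A$, and an oracle for S-Shapley value in this game
> **output:** $k+1$ ladders of depth $b-1$
> 1. $p\leftarrow32b|R|^{-0.8}$; $r\leftarrow\lceil2p|R|\rceil$; $k\leftarrow2r$; $M\leftarrow8b(k+1)$.
> 2. Form $M$ disjoint pools of singletons. Each owner of $R$ independently joins any given pool with probability $p$.
> 3. Restart if a pool has more than $r$ owners, or if the union $R_0$ of the pools violates (2).
> 4. **for** $\ell=1,\dots,b-2$, and for each of $8(k+1)$ unused pools **do**
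>    - $\Delta\leftarrow144n(k+1)2^{-\ell}$; $a_j\leftarrow\lfloor y_j/\Delta\rfloor$.
>    - If $(2r+1)\Delta>1/4$, draw $c$ as in Definition 4.6. Otherwise draw it conditioned on $\mathcal E=\{|\sum_jc_ja_j|\le r+1\}$.
>    - Repeat the draw until $X\in[2^{-\ell-2},2^{-\ell-1}]$, and record the switch.

**Theorem 5.1.** *Let $G_n$ be $(\delta,\theta)$-incommensurable, with rational weights and quota of polynomial length. Suppose also that*

$$\sum_{z_i\in R}\|\xi w_i\|\ge|R|^{0.9}\qquad\text{for all }\xi\in[1/2,2^h].\tag{4}$$

*Given the scaled game, $R$ and $A$, every #P function reduces to $\mathrm{SSV}(G)$ with zero error in expected polynomial time.*

*Proof.* By Cauchy–Schwarz, $\sum_{z_i\in R}\|\xi w_i\|^2\ge|R|^{0.8}$. Fact 3.1 shows that all pools are smooth with probability $1-o(1)$. By the upper Chernoff bound, all have at most $r$ owners with probability $1-o(1)$.

Since $b\le|R|^{1/20}$, we have

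$$(k+1)Mp=O(b^4|R|^{-0.4})=o(1),\qquad k=O(|R|^{1/4})=o(w(R)).$$

Markov's inequality thus gives (2) with probability at least $1/2$. With probability at least $1/3$, the pools have all three properties. Assume that they do, and let $K=[2^{-\ell-2},2^{-\ell-1}]$.

If $(2r+1)\Delta>1/4$, then $2^\ell\le\mathrm{poly}(n)$. By Lemma 4.7, each draw lands in $K$ with inverse polynomial probability.

Otherwise, write $c_j=x_j+x_j'-1$ with independent fair bits. The event $\mathcal E$ says that a subset of the list $a_1,a_1,a_2,a_2,\dots$ has one of $2r+3$ prescribed sums. This list has at most $k$ entries, and its total is at most $2n/\Delta=2^\ell/(72(k+1))$, a bound that exceeds 1. Lemma 4.4 applies to every sublist, using the ladders of depth $\ell$ already built. Summing over $s$ and the prescribed sums counts the extensions in $\mathcal E$ of any partial assignment. We can therefore sample from $\mathcal E$ exactly, one bit at a time.

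Since $|X-\Delta\sum_jc_ja_j|\le r\Delta$ and $K\subseteq[0,\Delta]$, we have

$$\{X\in K\}\subseteq\mathcal E\subseteq\{|X|\le(2r+1)\Delta\}.$$

Lemma 4.7 gives

$$\Pr[X\in K\mid\mathcal E]\ge\frac{2^{-\ell}}{128(2r+1)\Delta}\ge\frac1{\mathrm{poly}(n)} .$$

Thus Algorithm 1 finishes within a polynomial time limit with constant probability. We restart it whenever it exceeds that limit. Condition (2) and all switches are checked exactly, so any output is valid. Lemma 4.4 then computes $N_{s,t}$ for all instances of length at most $b/2$. □

## 6 RANDOM AND EXPLICIT GAMES

In this section, we apply the criterion to perturbed weights (Section 6.1), arbitrary weight distributions (Section 6.2), and Zipf weights (Section 6.3).

### 6.1 Perturbed Weights

**Theorem 6.1.** *Let the $w_i$ be independent, each uniform on an arbitrary subinterval of $[0,1]$ of length $\sigma$. The game is $(\delta,\theta)$-incommensurable for all $q\in[\theta W,(1-\theta)W]$, except with probability at most*

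$$n2^h\left(\frac{17(h+1)}{\sigma n}\right)^n .$$

*This is $n^{-(1-\delta-o(1))n}$ for $\sigma=1$, and at most $n^{-(\delta-o(1))n}$ for $\sigma\ge n^{-1+2\delta}$. In both cases, a sequence of such games is almost surely #P-hard with advice.*

*Proof.* Let $R$ contain everyone and let $A=\emptyset$. For $\xi\ge1/2$, the density of $\xi w_i$ modulo 1 is at most $1+1/(\xi\sigma)\le3/\sigma$. So $\|\xi w_i\|$ has density at most $6/\sigma$. The volume of a simplex gives

$$\Pr\Big[\sum_i\|\xi w_i\|\le h+1\Big]\le\frac{(6(h+1)/\sigma)^n}{n!}\le\left(\frac{17(h+1)}{\sigma n}\right)^n .$$

A union bound over $\Gamma(2^h)$ proves the estimate. The Borel–Cantelli lemma and Theorem 4.9 give the last claim. □

Both exponents are optimal up to $\delta$. Suppose that $n$ is odd, all weights lie in $[1-1/n,1]$, and $q=W/2$. Then the game is simple majority, which is easy for every structure. Hence noise of size $1/n$ does not suffice, and uniform weights give an easy game with probability at least $n^{-n}$.

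For $\sigma=1$, the same calculation with threshold $2n^{0.9}$ proves (4) with probability $1-n^{-\Omega(n)}$, even after rounding to $2n$ binary places. Theorem 5.1 therefore applies to uniform weights.

### 6.2 A Dichotomy for Weight Distributions

Fix a distribution on $(0,1]$. Draw $w,w_1,w_2,\dots$ independently from it, and draw $\tau$ independently and uniformly from $(0,1)$. Let $G_n$ have weights $w_1,\dots,w_n$ and quota $q_n=\tau\sum_{i\le n}w_i$.

**Theorem 6.2.**

1. *Suppose that some $C\ge2$ satisfies $\mathbb E\|\xi w\|\ge(\log\xi)^{-C}$ for all $\xi\ge C$. Then $\mathrm{SSV}(G)$ is almost surely #P-hard with advice.*
2. *Otherwise, there are $n_j\to\infty$ such that, almost surely, all instances with at most $n_j$ owners are solved by circuits of size $2^{n_j^{o(1)}}$. Then $\mathrm{SSV}(G)$ is not #P-hard with advice, unless #SAT has circuits of size $2^{m^{o(1)}}$ for infinitely many input lengths $m$.*

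*Proof.* In the first case, the continuous function $\mathbb E\|\xi w\|$ has no positive zero, because every multiple of a zero is a zero. It is therefore bounded below by a positive constant on $[1/2,C]$. Take $\delta=1/(2C+2)$. For large $n$ and all $\xi\in[1/2,2^h]$, the mean of $\sum_{i\le n}\|\xi w_i\|$ is at least $nh^{-C}=h\sqrt n$.

So C2 fails with probability at most $n2^he^{-h\sqrt n/8}$, which is summable. Condition C3 holds with $A=\emptyset$ and $\theta=\min\{\tau,1-\tau\}$. Theorem 4.9 applies almost surely.

In the second case, choose $\xi_j\ge4j$ with $\mathbb E\|\xi_jw\|<(\log\xi_j)^{-4j}$. Let $n_j=\lfloor(\log\xi_j)^j\rfloor\ge2^j$. Then $\mathbb E\|\xi_jw\|<n_j^{-4}$ and $\xi_j=2^{n_j^{o(1)}}$.

Condition on the weights, and suppose that $\xi_jw_1\ge1$. Then $\xi_jq_n$ is uniform on an interval of length at least 1, so $\Pr[\|\xi_jq_n\|\le x]\le4x$. Consequently,

$$\Pr\Big[\xi_jw_1\ge1\text{ and }\exists n\le n_j:\ \|\xi_jq_n\|\le\sum_{i\le n}\|\xi_jw_i\|\Big]\le4n_j^2\,\mathbb E\|\xi_jw\|\le4n_j^{-2}.$$

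This is summable, and $\xi_jw_1\ge1$ for all large $j$. Almost surely, Proposition 4.2 therefore applies to $G_1,\dots,G_{n_j}$ for all large $j$. This gives the circuits.

Finally, consider a reduction from #SAT that runs in time $m^c$. At length $m=\lfloor n_j^{1/c}\rfloor$, it queries only instances with at most $n_j$ owners. Substituting the circuits proves the last claim. □

For example, every distribution with an absolutely continuous component is in the first case. This follows from $2\pi\|x\|\ge1-\cos2\pi x$ and the Riemann–Lebesgue lemma.

### 6.3 Zipf Weights

The game with weights $1,2,\dots,n$ is easy for every structure. Their reciprocals behave differently.

**Theorem 6.3.** *In the game with weights $1,1/2,\dots,1/n$ and quota half their total, the function $(\mathcal L,i)\mapsto|\mathfrak S_n(\mathcal L)|\cdot\mathcal{SSV}_i$ is #P-complete under zero-error randomized Turing reductions.*

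*Proof.* The function counts admissible permutations in which $z_i$ is pivotal, so it is in #P. For hardness, we verify the hypotheses of Theorem 5.1 with $\delta=1/50$ and $\theta=1/4$.

Scale the weights to $w_i=n/(2i)$, and let $R=\{z_i:i>n/2\}$. Then C1 holds and $w(R)\ge n/4$. Add the owners with indices $\lfloor n/2\rfloor,\lfloor n/2\rfloor-1,\dots$ to $A$ until $A$ has at least half of the weight outside $R$. The harmonic series diverges, so for large $n$ this stops at an index of at least 8. The overshoot is at most $n/16\le w(R)/4$, which gives C3.

Let $B=\lfloor n^{1/40}\rfloor$ and $\xi\in[1/2,2^h]$. For an integer $u\in(n/(4B),n/(3B)]$, put $x=\xi n/(2u)$. Then $1\le x\le2B\xi<2^B-1$. For each integer $v\in[2B,3B]$, we have $z_{uv}\in R$ and $\xi w_{uv}=x/v$.

Suppose that $\|x/v\|<1/(6B)$ for all these $v$. Then $x$ is at distance less than $1/2$ from a multiple of each $v$, so its nearest integer is divisible by all of them. That integer is a positive multiple of $\mathrm{lcm}(1,\dots,B)$. However, $\mathrm{lcm}(1,\dots,B)\ge2^B$ for $B\ge7$ [14], a contradiction.

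Hence each $u$ supplies an index $uv$ with $\|\xi w_{uv}\|\ge1/(6B)$. Each index is supplied at most $B+1$ times, so

$$\sum_{z_i\in R}\|\xi w_i\|\ge\frac{n/(12B)-1}{6B(B+1)}\ge n^{0.9}.$$

This proves C2 and (4). □

## 7 CONCLUSION AND FUTURE WORK

In this paper, we showed that the choice of shards alone makes S-Shapley value #P-hard in almost every weighted voting game. We gave a deterministic criterion, classified all weight distributions on $(0,1]$, and removed the advice for uniform and Zipf weights.

Two limitations remain. First, our reductions choose the structure, and its shards have unequal sizes. We do not prove hardness when the weights and the structure are independently random. Second, individual games whose $\ell_1$-distance lies between the bounds of Proposition 4.2 and Theorem 4.9 are not classified. Closing either gap is a natural next step.
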